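# More is Better in Deep Networks: Tuned Gradient Descent is Monotone in Width, Depth and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Practitioners expect a larger network or a larger dataset to perform better once training is retuned. Existing proofs concern ridge and random feature regression, and they need either isotropic data or an approximation to the risk. We prove the statement for ReLU networks of any depth, with every layer trained from Gaussian weights by full-batch gradient descent. The hyperparameters are two scalar schedules, the learning rate and the weight decay.

For every task with finite moments and atomless inputs, the optimally tuned test error is nonincreasing in width, depth and sample size. Each added unit of width lowers it strictly, unless it already equals the error of the best rotation-equivariant predictor. These statements hold at every finite size, and they follow from an exact characterization of the tuned error. We also show that tuning a ridge penalty alone is not enough. On one noiseless linear task, a narrow model with random ReLU features is almost perfect, while every sufficiently wide one is almost useless at every ridge.

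## 1 Introduction

The scaling of neural networks rests on the expectation that size never hurts a properly tuned model. Simon, Karkada, Ghosh and Belkin (2024) proposed a hypothetical theorem that would justify this. For a network of width $k$ trained on $n$ samples from an arbitrary distribution, it reads

$$
k'>k\quad\Longrightarrow\quad \min_{\text{hyperparameters}}\mathcal E_{\rm te}(n,k')<\min_{\text{hyperparameters}}\mathcal E_{\rm te}(n,k).
$$

They established it for a closed-form estimate of the risk of random feature (RF) regression, derived under a Gaussian universality ansatz. This leaves two questions. Is there a set of hyperparameters for which the statement holds in deep, fully trained networks? And does it hold for the true risk of RF regression, without the ansatz?

We show that the first answer is yes and the second is no.

The first question is not settled by observing that a wide network contains a narrow one. All neurons in a layer are initialized and updated by the same rule, so no hyperparameter switches off the extra ones. Likewise, no hyperparameter of full-batch training discards an extra sample.

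Our approach is to determine the tuned error exactly. Gradient descent from Gaussian weights does not depend on the choice of orthonormal coordinates for the inputs, so it sees them only through their inner products. We prove that this is its only limitation. Any rule for turning those inner products and the labels into a network can be approximated by a schedule, *on that same network and that same sample*. No spare neurons or samples are used, which is what allows neighboring sizes to be compared.

The theorem concerns the infimum over all schedules. A schedule may depend on the task, but it is fixed before the sample and the initial weights are drawn. The schedules in our proof are long and finely tuned, and they include steps in which weight decay overshoots zero. We make no claim about constant or cosine schedules.

Our contributions are the following:

- We characterize the optimally tuned test error of a fully trained ReLU network at every width, depth and sample size (Theorem 1).
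- We deduce that more width, depth and data are better, that width helps strictly, and that infinite width attains an explicit optimum (Theorem 2).
- We show that for actual ReLU random features, more features can raise the ridge-tuned error from nearly zero to nearly that of the zero predictor (Theorem 3).

## 2 Related work

**Monotonicity under optimal tuning.** Nakkiran et al. (2021) prove exact monotonicity in sample size and model size for ridge regression with isotropic Gaussian covariates. They also give a non-Gaussian counterexample for sample size. Patil and Du (2023) prove asymptotic sample monotonicity for general covariates. Simon et al. (2024) treat both samples and features at the level of a risk estimate. Defilippis et al. (2024) justify that estimate under a concentration assumption, and Ruben et al. (2025) extend its monotonicity to ensembles. None of these theorems involves trained hidden layers. Bousquet et al. (2022) make arbitrary classifiers monotone in sample size, but do so by wrapping them in a different algorithm.

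**Effects of finite width.** Kim (2026) computes finite-width corrections to the RF risk at fixed ridge and shows that they can have either sign. Girardin et al. (2026) find that limited width acts as a regularizer in quadratic networks. Theorem 3 exhibits an advantage of limited width that no ridge can reproduce.

**Universality and symmetry.** Gradient descent can emulate general algorithms on networks built for the purpose (Abbe and Sandon, 2020; Welper, 2020; Abbe et al., 2021). These constructions use designed weights and additional units for memory and computation, so they cannot compare a standard network with one a single neuron wider. In the other direction, Ng (2004), Li et al. (2021) and Abbe and Boix-Adserà (2022) derive lower bounds from the rotation equivariance of standard training. Theorem 1 is an exact statistical converse to this obstruction. Unlike the results of Abbe and Sandon, it gives no bound on running time.

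**Borrowed ideas.** Choosing step sizes as roots of a polynomial is classical (Young, 1953). Multiplying quantities by composing shears is in the spirit of Ben-Or and Cleve (1992). Our strictness argument uses the greedy step of Jones (1992) and Barron (1993).

## 3 Preliminaries

A *task* is a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$ with all moments finite, under which $x$ has no atoms. The labels may be noisy or noiseless, and the inputs may lie on a manifold.

We draw $n\ge1$ independent samples and collect them in $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$. Almost surely the inputs are distinct and nonzero. Let $K=XX^\top$ be their Gram matrix and $P=X^\top K^+X$ the projector onto their span. The test error of a random predictor $f$ is $\mathbb E(f(x_0)-y_0)^2$, where $(x_0,y_0)$ is a fresh sample and the expectation covers all randomness.

A network with $L\ge1$ hidden layers of width $k\ge1$ computes

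$$
h_0=x,\qquad h_l=(W_lh_{l-1}+b_l)_+,\qquad f_\theta(x)=a\cdot h_L+c .
$$

Its parameter *groups* are $W_1,b_1,\dots,W_L,b_L,a,c$. Initially the entries of the $W_l$ and of $a$ are independent centered Gaussians, with a positive variance that depends only on the group. All biases, including $c$, start at a positive constant.

Each group $\gamma$ has a fixed learning-rate multiplier $m_\gamma>0$, as in common parameterizations (Yang et al., 2022). We require the multipliers to be distinct, although they may be arbitrarily close to one. A *schedule* is a finite deterministic sequence of pairs $\eta_t,\lambda_t\ge0$. Step $t$ updates all groups simultaneously:

$$
\theta_\gamma\leftarrow\theta_\gamma-m_\gamma\eta_t\big(\nabla_\gamma\mathcal L(\theta)+\lambda_t\theta_\gamma\big),
\qquad
\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2. \tag{1}
$$

The ReLU has derivative zero at the origin. We write $\mathcal E^*(n,k,L)$ for the infimum, over schedules, of the test error of the final network.

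## 4 More width, depth and data are better in deep networks

### 4.1 The exact tuned error

We first describe the learning rules that see the inputs only through $K$.

**Definition 1 (Gram learner).** A *Gram learner* consists of a constant $\kappa\ge0$ and a randomized Borel rule that maps $(K,\mathbf y)$ to a matrix $C\in\mathbb R^{k\times n}$ and to values of all groups other than $W_1$. It outputs the network with

$$
W_1=CX+\kappa\,G(I-P),
$$

where $G$ is an independent standard Gaussian matrix.

The second term represents the part of the initialization that the data never touch.

When the inputs span $\mathbb R^d$, this term vanishes, and Gram learners are exactly the rotation-equivariant rules that output parameters of the given architecture. (Throughout, rotations include reflections.) Indeed, given such a rule, choose $\tilde X$ measurably with $\tilde X\tilde X^\top=K$, run the rule on $(\tilde X,\mathbf y)$, and put $C=\tilde W_1\tilde X^+$.

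> **Theorem 1 (Tuned gradient descent matches the best Gram learner).** For every task and all $n,k,L\ge1$, the tuned error $\mathcal E^*(n,k,L)$ equals the infimum of the test error over Gram learners with $n$ samples, width $k$ and depth $L$.

In particular, the tuned error does not depend on the multipliers or the initialization scales, so tuning those as well changes nothing.

**Outline of the proof.** Appendix A shows that a schedule can operate the network as a computer.

1. Because the multipliers differ, two scalar schedules can rescale and train each group separately.
2. Alternating steps on $a$ and $c$ can then evaluate any function of the mean activations of the last hidden layer.
3. The magnitude of $b_L$ serves as memory, and small trial steps on $W_1$ reveal $K$ and $\mathbf y$.
4. The learner's output is computed and written into the network one group at a time. The memory is overwritten last, just before $a$ and $c$ are set.

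### 4.2 The "more is better" property of deep networks

Let $\mathcal F$ be the $\sigma$-algebra generated by $\mathbf y$ and the inner products $x_i\cdot x_j$ for $0\le i,j\le n$. Define

$$
\mathcal E_\infty(n)=\mathbb E\,\mathrm{Var}(y_0\mid\mathcal F).
$$

The mean prediction of any rotation-equivariant learning rule, neural or not, is $\mathcal F$-measurable. By Jensen's inequality, no such rule has test error below $\mathcal E_\infty(n)$.

> **Theorem 2 (More is better for deep networks).** Fix any task. If $n'\ge n$, $k'\ge k$ and $L'\ge L$, then
> $$\mathcal E^*(n',k',L')\le\mathcal E^*(n,k,L).$$
> The inequality is strict whenever $k'>k$ and $\mathcal E^*(n,k,L)>\mathcal E_\infty(n)$. Moreover, at every depth,
> $$\lim_{k\to\infty}\mathcal E^*(n,k,L)=\mathcal E_\infty(n).$$

The proof is in Appendix B. Some exception to strictness is unavoidable, since a constant target is already learned at width one. The theorem says that there are no other plateaus: width stops helping only when no equivariant method could do better.

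The limit also shows that tuning cannot replace data. For $x\sim\mathcal N(0,I_d)$ and $y=v\cdot x$ with $|v|=1$, we have $\mathbb E[y_0\mid\mathcal F]=x_0\cdot Pv$. Hence $\mathcal E_\infty(n)=(1-n/d)_+$, even though the schedule may be chosen with knowledge of $v$.

## 5 Tuning the ridge is not enough for ReLU features

We now return to the model of Simon et al. (2024). RF regression draws $w_1,\dots,w_k\sim\mathcal N(0,I_d)$ independently and outputs $f(x)=\sum_ja_j(w_j\cdot x)_+$, where $a$ minimizes

$$
\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\delta k|a|^2. \tag{2}
$$

Let $\mathcal E^*_{\rm RF}(n,k)$ be the infimum of its true test error over $\delta>0$.

> **Theorem 3 (More features can be far worse).** There is an absolute constant $C$ with the following property. For every sufficiently large $N$, there is a task with bounded inputs in $\mathbb R^3$, a noiseless linear target and $1\le|y|\le2$, such that
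> $$\mathcal E^*_{\rm RF}(N,N)\le CN^{-2},$$
> while for all sufficiently large $k$,
> $$\mathcal E^*_{\rm RF}(N,k)\ge(1-CN^{-1/2})\,\mathbb E y^2 .$$

The proof is in Appendix C. The inputs lie in a thin cone, and the label is carried by a very faint coordinate. A narrow model is usually linear on the cone, so it must use that coordinate to fit the data. A wide model contains features that bend inside the cone. These fit the sample at a much smaller norm while ignoring the signal.

This does not contradict the theorem of Simon et al., which concerns their risk estimate. It shows that their Gaussian ansatz cannot be dropped for arbitrary tasks.

## 6 Discussion

The usual explanation of "wider is better" is that a finite network is a noisy copy of an infinite one. Theorem 3 shows that this explanation is incomplete. A narrow model can have a different inductive bias, and that bias can be the right one for the task.

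Theorem 2 rests on another mechanism. With enough freedom in tuning, a large network can acquire any inductive bias available to a smaller one. Size then limits only what the network can represent, and symmetry alone limits what it can infer.

How little freedom suffices remains open. We do not know whether fully trained networks are monotone under constant hyperparameters, or under schedules whose steps are all small. Nor do we bound the number of steps needed to approach the tuned error.

## Appendix A. Proof of Theorem 1

### A.1 Every schedule is a Gram learner

The rows of $\nabla_{W_1}\mathcal L$ are linear combinations of the inputs. Training therefore multiplies $W_1(I-P)$ by a deterministic scalar.

The updates of $Z=W_1X^\top$ and of the other groups depend only on their current values and on $(K,\mathbf y)$. Given the sample, the initial $Z$ has a law that depends only on $K$, and it is independent of the initial $W_1(I-P)$. Since $W_1P=ZK^+X$, the schedule is a Gram learner with $C=ZK^+$.

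The rest of this appendix proves that schedules come arbitrarily close to any Gram learner.

### A.2 Reachable states and elementary moves

Random variables live on the probability space of the sample and the initialization. *Convergence* means convergence in $L^p$ for every $p<\infty$. It follows from convergence in probability together with uniform bounds on each moment. Gradients are bounded by polynomials in the norms of the parameters and the sample, so they inherit such bounds.

A random parameter vector, or *state*, is *reachable* if it is a limit of outputs of schedules. Limits of reachable states are reachable. The test error is continuous under this convergence, so every reachable state has test error at least $\mathcal E^*(n,k,L)$.

**Lemma 1 (Separating the groups).** *Let $\Theta$ be reachable. The following operations give reachable states.*

*(a) Multiply each group by any real constant.*

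*(b) Add $t\nabla_\gamma\mathcal L(\Theta)$ to a single group $\gamma$, for any real constant $t$, provided $\nabla_\gamma\mathcal L$ is almost surely continuous at $\Theta$.*

*Proof.* (a) Take outputs $\Theta_N\to\Theta$ of schedules, and append a step with $\eta_N\to0$ and $\eta_N\lambda_N=\nu$. In the limit, this multiplies each group $\gamma$ by $1-m_\gamma\nu$.

Do this once with $\nu=M$, and once for each group $\gamma$ with $\nu=(1-t_\gamma/M)/m_\gamma$. As $M\to\infty$, the total factor on group $\gamma$ tends to

$$
-m_\gamma t_\gamma\prod_{\gamma'\ne\gamma}(1-m_\gamma/m_{\gamma'}).
$$

The multipliers are distinct, so these limits can be prescribed freely by choosing the $t_\gamma$.

(b) Let $t\neq0$. Append to $\Theta_N$ a step with $\eta=\eta_N\to0$ and $\eta\lambda=1/m_\gamma+\eta/t$. Group $\gamma$ becomes

$$
-\frac{m_\gamma\eta}{t}\big(\Theta_{N,\gamma}+t\nabla_\gamma\mathcal L(\Theta_N)\big).
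$$

Every other group is multiplied by a factor with a nonzero limit and receives a gradient term that tends to zero. Undo all the factors by (a), and let $N\to\infty$. ∎

Write a state as $(\omega,a,c)$, where $\omega$ contains the hidden groups. A *view* $s$ assigns a real scale to each hidden group, and $\omega^s$ denotes the rescaled groups. Scales that we do not mention equal one. A view is *rational* if all its scales are. We say that a gate is *open* when its preactivation is positive. Define

$$
\phi(s)=\frac1n\sum_ih_L(x_i;\omega^s)\in\mathbb R^k .
$$

For $\psi\in\mathbb R^k$, define two shears that leave $\omega$ fixed:

$$
U(\psi):(a,c)\mapsto(a+c\psi,\ c),\qquad D(\psi):(a,c)\mapsto(a,\ c+\psi\cdot a).
$$

**Lemma 2 (Elementary moves).** *Fix a deterministic view $s$ and a real $t$. The following operations preserve reachability.*

*(a) $U(t\phi(s))$ and $D(t\phi(s))$.*

*(b) When $c=1$ and $s$ has no zero scale, adding $t\Delta$ to a hidden group $\gamma$, where*

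$$
\Delta=\frac1n\sum_i\zeta_i\,\nabla_\gamma g_i,\qquad g_i=a\cdot h_L(x_i;\cdot). \tag{3}
$$

*Here $g_i$ and its gradient are evaluated at $\omega^s$, and $(\zeta_i)$ is one of the sequences $(1)$, $(y_i)$, $(g_i)$. We require that almost surely either $a=0$ or no training preactivation of $\omega^s$ vanishes in the layer of $\gamma$ or above.*

*Proof.* Suppose first that $s$ has no zero scale. Rescale $\omega$ by $s$, $a$ by $A\ne0$ and $c$ by $A'\ne0$. Apply Lemma 1(b), and undo the rescaling.

The gradients in $a$ and $c$ are always continuous. The hypothesis in (b) gives continuity for the hidden group, because its gradient is locally $O(|a|)$.

Put $R_i=Ag_i+A'c-y_i$. We have shown that we can add any constant multiple of

- $\sum_iR_ih_L(x_i;\omega^s)$ to $a$,
- $\sum_iR_i$ to $c$, or
- $\sum_iR_i\nabla_\gamma g_i$ to the hidden group $\gamma$.

Dividing by $A'$ and letting $A'\to\infty$ replaces $R_i$ by $c$. Dividing by $A$ and letting $A\to\infty$ replaces it by $g_i$. Letting $A,A'\to0$ replaces it by $-y_i$. This gives all the stated moves. Zero scales in (a) follow from the continuity of $\phi$. ∎

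### A.3 Computing with the output layer

As a function of the scale of $b_L$, each coordinate $\phi_j$ is convex and piecewise linear. If $b_{L,j}\ne0$, it has at least one kink and vanishes on a half-line.

Call a reachable state $(\omega,0,1)$ *ready* if the following hold almost surely.

- **(R1)** The entries of $b_L$ are nonzero and bounded by a deterministic constant.
- **(R2)** In some rational view, no two coordinates of $\phi$ share a kink.
- **(R3)** The entries of $b_L$ are strictly increasing.

A random variable is *known* if it is a Borel function of the table $(\phi(s))_{s\text{ rational}}$. For example, $b_L=(b_L)_+-(-b_L)_+$ is known, from views in which $W_L$ has scale zero.

**Lemma 3 (Computation).** *Let $(\omega,0,1)$ be ready, and let $\psi$ be a known vector with all moments finite. Then $U(\psi)$ and $D(\psi)$ preserve reachability of states with hidden part $\omega$. Condition (R3) is unnecessary if $\psi$ is obtained from the table by a rule that commutes with permutations of the $k$ coordinates.*

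*Proof.* Let $\mathcal U$ be the set of random vectors $\psi$ with all moments finite such that $U(t\psi)$ and $D(t\psi)$ preserve reachability of these states for all real $t$. It is a closed linear space.

Let $\Phi$ be the rational span of the differences $\phi(s)-\phi(s')$, where $s,s'$ are rational views that differ only in the scale of $b_L$. This is a countable subset of $\mathcal U$ by Lemma 2. Its elements are bounded, by (R1).

*Step 1: products.* Take $\psi\in\mathcal U$ and $u\in\Phi$. Apply $U(-M\psi)$, then $D(tu/M^2)$, then $U(M\psi)$. The result is

$$
a\mapsto a-tc\,(u\cdot\psi)\psi+\frac tM(u\cdot a)\psi,
\qquad
c\mapsto c-\frac{tc}M\,u\cdot\psi+\frac t{M^2}\,u\cdot a .
$$

As $M\to\infty$, this tends to $U(-t(u\cdot\psi)\psi)$. Exchanging $U$ and $D$ gives $D(-t(u\cdot\psi)\psi)$. Hence $(u\cdot\psi)\psi\in\mathcal U$, and by polarization

$$
(u\cdot\psi)\psi'+(u\cdot\psi')\psi\in\mathcal U\qquad\text{for all }\psi,\psi'\in\mathcal U .
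$$

Suppose that a random scalar $Q$ satisfies $Q\Phi\subset\mathcal U$. Taking $\psi=Qv$ and $\psi'=w$ gives $Q[(u\cdot v)w+(u\cdot w)v]\in\mathcal U$ for all $u,v,w\in\Phi$. The identity

$$
2(v\cdot w)u=[(v\cdot w)u+(v\cdot u)w]+[(w\cdot v)u+(w\cdot u)v]-[(u\cdot v)w+(u\cdot w)v]
$$

then gives $Q\,(v\cdot w)\Phi\subset\mathcal U$. By induction, $Q\Phi\subset\mathcal U$ for every polynomial $Q$ in the inner products of elements of $\Phi$.

Let $\mathcal G$ be the $\sigma$-algebra generated by these inner products. Each of them is bounded, so their polynomials are dense in every $L^p(\mathcal G)$. Thus $Q\Phi\subset\mathcal U$ for every bounded $\mathcal G$-measurable $Q$.

*Step 2: individual neurons.* Consider the centered second differences of $\phi$ in the scale of $b_L$, at rational views and with rational spacing. They belong to $\Phi$, and by convexity they have nonnegative entries. By (R2), they include a positive multiple of each basis vector $e_j$.

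In a fixed enumeration, take the first $k$-tuple $(d_1,\dots,d_k)$ of second differences that are nonzero and pairwise orthogonal. Its index is $\mathcal G$-measurable. Orthogonal nonnegative vectors have disjoint supports, so $d_j=|d_j|e_{\pi(j)}$ for a random permutation $\pi$.

Truncate the index of the tuple and the ratios $Q_j/|d_j|$, apply Step 1, and remove the truncation by dominated convergence. This gives

$$
\sum_jQ_je_{\pi(j)}\in\mathcal U
$$

for all $\mathcal G$-measurable $Q_j$ with all moments finite.

*Step 3: the table.* Each difference $\phi_{\pi(j)}(s)-\phi_{\pi(j)}(s')$ equals $(\phi(s)-\phi(s'))\cdot d_j/|d_j|$, so it is $\mathcal G$-measurable. Its supremum over the scale of $b_L$ in $s'$ is $\phi_{\pi(j)}(s)$. The permuted table is therefore $\mathcal G$-measurable, and Step 2 proves the lemma for rules that commute with permutations.

Under (R3), every known vector is given by such a rule: sort the coordinates by $b_L$, apply the given function, and undo the sorting. ∎

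### A.4 Instructions and memory

**Lemma 4 (Instructions).** *Start from a ready state.*

*(a) Suppose that $b_L$ has positive entries and that $b'$ is known and bounded. Then replacing $b_L$ by $b'$ gives a reachable state.*

*(b) Let $q\in\mathbb R^k$ and a rational view $s$ be Borel functions of $b_L$. Let $\gamma\ne b_L$ be a hidden group, and let $\Delta$ be given by (3) with $a=q$. Suppose that the conditions of Lemma 2(b) hold almost surely, that $\Delta$ has all moments finite, and that (R2) holds after adding $t\Delta$ to $\gamma$. Then that new state, with $a=0$ and $c=1$, is ready.*

*Proof.* (a) Set $a=b'-b_L$ by Lemma 3. Apply Lemma 2(b) to $b_L$ with $\zeta_i=1$ and $t=1$, in the view that scales $W_L$ by $\epsilon$. For all but countably many $\epsilon$, almost surely no preactivation in layer $L$ vanishes. As $\epsilon\to0$ along such values, all gates in that layer open, and the increment converges to $a$. Finally, multiply $a$ by zero.

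(b) Enumerate the rational views with no zero scale as $s^1,s^2,\dots$. At stage $r$, set

$$
a=q\,\mathbf 1\{s=s^r,\ |q|\le M\},
$$

apply Lemma 2(b) in the view $s^r$, reset $a$ to zero, and let $M\to\infty$.

On each outcome, the resulting state equals either the old state or the desired new one, so it is ready. Also, $q$ and $s$ remain known because $b_L$ has not changed. We may therefore continue, and let $r\to\infty$. All increments are dominated by $|t\Delta|$. ∎

Let $w_j$ be row $j$ of $W_1$. Put $p^1_{ij}=w_j\cdot x_i$, and put $p^l_{ij}=(W_l\mathbf 1)_j$ for $l\ge2$. Let $\tau=(1,2,\dots,k)$.

Call a reachable state *standard* if

$$
a=0,\qquad c=1,\qquad b_l=\mathbf 1\ \ (l<L),\qquad b_L=\mu\tau\ \text{ for a random }\mu\in[1,2),
$$

and every $W_l$ is almost surely *generic*. Generic means that the ratios $p^l_{ij}/b_{l,j}$ are distinct, over all pairs $(i,j)$ when $l=1$ and over all $j$ when $l\ge2$. This condition does not depend on $\mu$. Standard states are ready: for (R2), use the unscaled view if $L=1$, and give $W_{L-1}$ scale zero otherwise.

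**Reaching a standard state.** Permuting neurons commutes with (1) and preserves the network function. We may therefore label the initial neurons of each layer so that $\max_ip^l_{ij}$ increases with $j$.

By Lemma 1, set $a=0$ and set all biases to one. Conditions (R1) and (R2) then hold. The rank of $\max_ip^L_{ij}$ among the $k$ neurons can be read from the kinks of $\phi$, by a rule that commutes with permutations. The last sentence of Lemma 3 thus lets us run the proof of Lemma 4(a) with $b'=\tau$. The resulting state is standard, because the weights are Gaussian and the inputs are distinct and nonzero.

**Memory.** Fix a Borel injection from finite lists of reals into $(1,2)$. By Lemma 4(a), we can *store* any finite list of known variables by setting $\mu$ to its code. Stored variables are Borel functions of $b_L$, so they remain known when the weights change. We always append to the existing list.

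**Remark.** Exact real codes are legitimate because we work with limits. Each operation is applied to a state already shown to be reachable, and the final state is still a limit of outputs of finite schedules.

### A.5 Reading the weights and the sample

**Lemma 5 (Reading).** *Number the samples so that $w_1\cdot x_1>\dots>w_1\cdot x_n$. There is a standard state with the same $W_1,\dots,W_L$ in which $W_2,\dots,W_L$, $K$, $\mathbf y$ and $W_1X^\top$ are stored.*

*Proof.* Put $B_l=W_L\cdots W_{l+1}$ and $B_L=I$. These matrices are almost surely invertible. Define the vector $F_l(r)$ by

$$
F_l(r)_j=\frac1n\sum_i\big(p^l_{ij}+rb_{l,j}\big)_+ .
$$

It is the mean activation of layer $l$ in the view that scales $b_l$ by $r$ and, if $l\ge2$, scales $W_{l-1}$ by zero.

*Step 1: the upper weights.* Scale all weights above layer $l$ by a small $\epsilon>0$, so that all gates above that layer are open. Then $\phi$ equals $\epsilon^{L-l}B_lF_l(r)$ plus a vector independent of $r$. Letting $\epsilon\to0$ shows that the function $r\mapsto B_l(F_l(r)-F_l(0))$ is known.

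Its slope jumps at $r=-p^l_{ij}/b_{l,j}$. The jump is $b_{l,j}$ times column $j$ of $B_l$, divided by $n$ when $l=1$. The columns are linearly independent, so the kinks can be grouped by neuron. For $l<L$, our labeling convention identifies the neurons. For $l=L$, they are identified because $B_L=I$.

We thus know every $B_l$, hence every $W_{l+1}=B_{l+1}^{-1}B_l$. We also know, for each $j$, the sorted list of the numbers $w_j\cdot x_i$. Store all of these.

*Step 2: probes.* Consider an instruction as in Lemma 4(b) with $\gamma=W_1$ and increment $t\Delta$. Let $\Delta_1$ be the first row of $\Delta$. We claim that $X\Delta_1$ can be stored without changing $W_1$.

On each outcome, $W_1+t\Delta$ fails to be generic for only finitely many $t$. So for all but countably many $t$, the instruction produces a standard state. In that state, read the sorted list of neuron 1 as in Step 1, using the stored $B_1$ to recognize its kinks. Subtract the old list, divide by $t$, and store the result.

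On each outcome, once $t$ is small enough, the order of the list is unchanged and the stored vector is exactly $X\Delta_1$. The memory is therefore eventually constant as $t\to0$, while $W_1+t\Delta\to W_1$. This proves the claim.

We use views that scale $W_1$ by $\sigma\in(0,1]$, $b_1$ by $r\neq0$, and the higher weights by $\epsilon\in(0,1]$. The stored data let us choose these scales to be rational, with no vanishing preactivation and with all gates above layer 1 open. Writing $u=B_1^\top q$, we have

$$
\Delta_1=\frac{\epsilon^{L-1}u_1}{n}\sum_i\zeta_i\,\mathbf 1\{\sigma w_1\cdot x_i+rb_{1,1}>0\}\,x_i. \tag{4}
$$

We take $|q|=1$, so that $\Delta$ has all moments finite in each use below.

*Step 3: the Gram matrix and labels.* Take $\sigma=1$ and $u$ parallel to $e_1$. For each $I\le n$, choose $r$ so that exactly the first $I$ samples open the gate in (4). The probe reveals

$$
x_{i'}\cdot\sum_{i\le I}\zeta_ix_i\qquad\text{for all }i'.
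$$

With $\zeta_i=1$, successive differences in $I$ give $K$. With $\zeta_i=y_i$, they give $y_i|x_i|^2$, and hence $\mathbf y$.

*Step 4: the other neurons.* For $j\ge2$, take $u$ parallel to $e_1+e_j$ and $\zeta_i=g_i$. Take $r=1$, and take $\sigma$ so small that all gates are open. Then

$$
g_i=\alpha+\sigma\epsilon^{L-1}u_1\,(w_1+w_j)\cdot x_i
$$

for a known $\alpha$. By (4), the probe reveals $KX(w_1+w_j)$. This determines $X(w_1+w_j)$, which lies in the range of $K$. We obtain $Xw_j$ for every $j$. ∎

### A.6 Running the learner

Fix a Gram learner with finite test error. We first simplify it, changing its error by an arbitrarily small amount.

Replace its output by the zero function whenever $CX$ or one of the other groups has norm above $M$. The result is again a Gram learner, since $\|CX\|_F^2=\operatorname{tr}(CKC^\top)$. Its error converges to the original error as $M\to\infty$.

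The parameters now have all moments finite, so small perturbations change the error only slightly. By perturbing, rounding and permuting neurons, we may assume the following.

1. The constant $\kappa$ is positive.
2. The triple $(b_L,a,c)$ takes finitely many values. The entries of $b_L$ are nonzero and strictly increasing, $b_L$ determines $(a,c)$, and $a\ne0$.
3. Small independent Gaussian noise has been added to every entry of $C$, $W_2,\dots,W_L$ and $b_1,\dots,b_{L-1}$.

By Lemma 1, we may rescale the initial $W_1$ to have entries of variance $\kappa^2$. We then carry out A.4 and A.5.

The learner also needs a source of randomness. The quantity $\|W_1P\|_F^2/\kappa^2$ is a function of the stored data. Given the sample, it is chi-squared with $k\operatorname{rank}K$ degrees of freedom, and it is independent of the pair consisting of $W_1P/\|W_1P\|_F$ and $W_1(I-P)$.

Our labeling of the first-layer neurons and of the samples depends on $W_1$ only through the direction of $W_1P$. After this labeling, $W_1(I-P)$ therefore still has the conditional law of $\kappa G(I-P)$. Applying the chi-squared distribution function gives a known uniform variable that is independent of the sample, its numbering and $W_1(I-P)$.

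Use this variable to shuffle the samples uniformly and then to draw the learner's output from the shuffled $(K,\mathbf y)$. Store the output, with the columns of $C$ returned to our numbering. Call the resulting target $\theta^*$, where

$$
W_1^*=CX+W_1(I-P).
$$

The network $\theta^*$ has the same test error as the learner.

Property 3 has the following almost sure consequences.

- Every $W_l^*$ is generic with respect to the biases of a standard state, and $W_2^*,\dots,W_L^*$ are invertible.
- Condition (R2) holds when all hidden groups except $b_L$ equal their targets and $b_L$ is either $\mu\tau$ or $b_L^*$.

For the second point with $L=1$, the entries of $W_1^*X^\top=CK$ carry nondegenerate noise that is independent across rows. For $L\ge2$, give $W_{L-1}$ scale zero and choose the sign for which $v=(\pm b^*_{L-1})_+\ne0$. The entries of $W_L^*v$ then carry independent noise.

### A.7 Writing the target into the network

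**Lemma 6 (Steering).** *Remove finitely many hyperplanes from an open ball in a finite-dimensional affine space. Assign to each remaining chamber a set of directions that spans the space of displacements. A move adds any real multiple of a direction of the current chamber, and must end in a chamber. Then any point of any chamber can be reached from any other in finitely many moves.*

*Proof.* Small moves along a basis join any two nearby points of one chamber. Since the chamber is connected, any two of its points can be joined.

Suppose that two chambers share a facet. Some direction of the first chamber is transverse to that facet. A small move in this direction, started near a point of the facet that lies on no other hyperplane, enters the second chamber. Finally, any two chambers are linked by a chain of shared facets, as a generic segment between them shows. ∎

**The hidden weights.** We replace $W_l$ by $W_l^*$ for $l=1,\dots,L$, in that order. At stage $l$, the matrix $B_l$ is still the original, stored, invertible matrix. We can therefore prescribe $u=B_l^\top q$ freely. Lemma 4(b) with $\zeta_i=1$ provides the following moves.

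- For $l=1$, as in (4), we can add to any row $w_j$ any multiple of the sum of the $I$ inputs with the largest values of $w_j\cdot x_i$. These directions span all matrices with rows in the span of the inputs. We work in the corresponding affine space through $W_1$, which contains $W_1^*$.
- For $l\ge2$, scale $W_l$ and the higher weights so that all gates from layer $l$ upward are open. We can then add any multiple of $e_jv^\top$, where $v$ is the mean activation of layer $l-1$ in a rational view with no zero scale. The closure of the set of these $v$ contains every $F_{l-1}(r)$. Since $W^*_{l-1}$ is generic, the second differences of $F_{l-1}$ include positive multiples of all basis vectors. So these directions span all matrices.

In both cases, the nongeneric matrices form a finite union of hyperplanes, and the available directions are constant on each chamber. Apply Lemma 6 in the ball around the original $W_l$ of radius $1+\|W_l-W_l^*\|_F$.

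After a small perturbation of the coefficients, we obtain for each $\epsilon>0$ a finite plan with rational coefficients. It stays in the ball, visits only generic matrices, and ends within $\epsilon$ of $W_l^*$.

There are countably many plans, and the validity of each is a Borel function of the stored data. For $l=1$, this holds because all the relevant orderings and distances can be computed from $K$, $W_1X^\top$ and $C$. Choose the first valid plan.

For $r=1,2,\dots$, execute its $r$th move by Lemma 4(b), taking $q=0$ on outcomes where the plan has ended. Every intermediate state is standard. The radius of the ball has all moments finite, so the states converge as $r\to\infty$. Letting $\epsilon\to0$ gives a standard state with $W_l=W_l^*$ and unchanged memory.

**The hidden biases.** For $l=1,\dots,L-1$ in turn, scale the weights of layers $l$ and above by a known $\epsilon$ small enough to open all their gates. The instruction on $b_l$ with $\zeta_i=1$ has increment $\epsilon^{L-l}B_l^\top q$, where $B_l$ is now formed from the invertible target weights. Choose $q$ to make this increment $b_l^*-\mathbf 1$.

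Condition (R2) is unaffected when $l<L-1$, and it holds by A.6 when $l=L-1$. So each of these states is ready. Then set $b_L=b_L^*$ by Lemma 4(a).

**The output layer.** The last operation erased the memory. However, the state is ready by A.6, and $(a^*,c^*)$ is still known because $b_L^*$ determines it. By Lemma 3, we may apply

$$
U(a^*)\qquad\text{and then}\qquad D\big((c^*-1)\,a^*/|a^*|^2\big).
$$

Both vectors are bounded, since they take finitely many values. These shears send $(0,1)$ to $(a^*,c^*)$.

Hence $\theta^*$ is reachable, and $\mathcal E^*(n,k,L)$ is at most its test error. Together with A.1, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

By Theorem 1, we may work with Gram learners throughout.

### B.1 Monotonicity

To increase the width, add neurons with zero outgoing weights. To increase the depth, append a hidden layer with identity weights and zero biases. Neither operation changes the function.

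To pass from $n$ to $n+1$ samples, run the given learner on the first $n$. Let $P_n$ and $P_{n+1}$ be the two projectors. Then

$$
G(I-P_n)=G(P_{n+1}-P_n)+G(I-P_{n+1}),
$$

and the two terms are independent given the sample. The first is either zero or of the form $\xi e^\top$, where $\xi$ is standard Gaussian and $e$ is the new Gram–Schmidt unit vector. This vector is a combination of the inputs with coefficients determined by the Gram matrix. So the first term can be absorbed into $CX$.

### B.2 Single neurons span the equivariant predictors

For any Gram learner, $W_1x_0=CXx_0+\kappa G(I-P)x_0$. Its mean prediction given the sample and $x_0$ is therefore $\mathcal F$-measurable, and $\mathcal E^*(n,k,L)\ge\mathcal E_\infty(n)$.

Consider random neurons of the form

$$
\alpha(K,\mathbf y)\,(Z+b)_+,\qquad Z=v\cdot Xx_0+t\,\xi\cdot(I-P)x_0 . \tag{5}
$$

Here $\alpha$ is a bounded Borel function, $v\in\mathbb R^n$, $t>0$ and $b\in\mathbb R$ are constants, and $\xi\sim\mathcal N(0,I_d)$ is independent of everything else.

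**Lemma 7.** *The averages over $\xi$ of the variables (5) span a dense subspace of $L^2(\mathcal F)$.*

*Proof.* Let $R\in L^2(\mathcal F)$ be orthogonal to all of them. Fix $\alpha,v,t$, and define the signed measure $\nu(A)=\mathbb E[R\alpha\mathbf 1\{Z\in A\}]$. It has a finite first moment, and $\int(z+b)_+\,d\nu(z)=0$ for all $b$. Differentiating twice in $b$, in the sense of distributions, gives $\nu=0$.

Taking the Fourier transform of $\nu$ at frequency one and averaging over $\xi$, we get

$$
\mathbb E\Big[R\,\alpha(K,\mathbf y)\,e^{\mathrm i\,v\cdot Xx_0}\,e^{-t^2|(I-P)x_0|^2/2}\Big]=0
$$

for all $\alpha,v,t$. By uniqueness of Fourier and Laplace transforms, $R$ has conditional mean zero given $(K,\mathbf y,Xx_0,|(I-P)x_0|^2)$. These variables generate $\mathcal F$, so $R=0$. ∎

### B.3 Strictness and the infinite-width limit

Fix $\epsilon>0$. By Lemma 7, some sum $\bar H$ of $J$ such averages has test error at most $\mathcal E_\infty(n)+\epsilon$. Choose one of the $J$ corresponding neurons uniformly at random and multiply it by $J$. This gives a single random neuron $H$ with conditional mean $\bar H$. Put $V=\mathbb E(H-\bar H)^2<\infty$.

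Let $f$ be a Gram learner of width $k$ and depth $L$, with randomness independent of that of $H$. As in A.6, restricting to $\kappa>0$ does not change the infimum of the error.

For $\rho\in(0,1)$, the predictor $(1-\rho)f+\rho H$ is a Gram learner of width $k+1$ and depth $L$. Indeed, multiplying the preactivation in (5) by $\kappa/t$ gives its Gaussian part the required scale, and the output weight compensates. One extra neuron in each higher layer copies its value forward.

The difference $H-\bar H$ has mean zero given the sample, the test pair and $f$. By convexity of the square,

$$
\mathbb E\big((1-\rho)f(x_0)+\rho H-y_0\big)^2
\le(1-\rho)\,\mathbb E(f(x_0)-y_0)^2+\rho\,(\mathcal E_\infty(n)+\epsilon)+\rho^2V .
$$

Take the infimum over $f$ and put $\Gamma_k=\mathcal E^*(n,k,L)-\mathcal E_\infty(n)\ge0$. We obtain

$$
\Gamma_{k+1}\le(1-\rho)\Gamma_k+\rho\epsilon+\rho^2V, \tag{6}
$$

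where $V$ depends on $\epsilon$ but not on $k$ or $\rho$.

If $\Gamma_k>0$, choose $\epsilon<\Gamma_k$ and then $\rho$ small. This gives $\Gamma_{k+1}<\Gamma_k$. Together with B.1, it proves strictness.

Finally, letting $k\to\infty$ in (6) gives $\lim_k\Gamma_k\le\epsilon+\rho V$. Let $\rho\to0$ and then $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 3

In this appendix, $C$ and $c$ denote positive absolute constants that may change from line to line.

### C.1 The task

Put $\alpha=N^{-20}$ and $\beta=N^{-36}$. Draw $z$ uniformly from $\{-1,1\}$. Draw $u$ as follows:

- With probability $1-N^{-1/2}$, it is uniform on $[-1,1]$, independently of $z$.
- Otherwise it is uniform on three *anchors*. These are $\{-1,0,1\}$ if $z=1$ and $\{-2,\tfrac12,2\}$ if $z=-1$.

Draw $r$ independently and uniformly from $[1,2]$, and set

$$
x=r\,(1,\ \alpha u,\ \beta z),\qquad y=rz .
$$

The input has no atoms, and $y$ is its third coordinate divided by $\beta$.

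Write $F(u,z)=f(1,\alpha u,\beta z)$. By homogeneity, $f(x)-y=r\,(F(u,z)-z)$. The sample size is $n=N$.

### C.2 The narrow model succeeds

Take $k=N$ and $\delta k=N^{-74}$. Comparing with $a=0$ in (2) shows that every training residual is at most $2\sqrt N$ and that $|a|^2\le4N^{75}$.

The points $(1,\alpha u,\beta z)$ lie within $5\alpha$ of one another. Writing $\|W\|^2=\sum_j|w_j|^2$, we therefore always have

$$
\sup_{|u|\le2,\ z=\pm1}|F(u,z)-z|^2\le C\big(N+\alpha^2|a|^2\|W\|^2\big)\le CN^{35}\big(1+\|W\|^2\big). \tag{7}
$$

Call feature $j$ *bent* if $|w_{j1}|\le2\alpha(|w_{j2}|+|w_{j3}|)$. A feature that is not bent is linear, possibly zero, on the whole region $|u|\le2$, $|z|\le1$.

Given $w_{j2}$ and $w_{j3}$, the probability of being bent is at most $C\alpha(|w_{j2}|+|w_{j3}|)$. Summing over pairs of features gives

$$
\mathbb E\big[(1+\|W\|^2)\,\mathbf 1\{\text{at least two features are bent}\}\big]\le CN^3\alpha^2=CN^{-37}.
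$$

By (7), this event contributes at most $CN^{-2}$ to the test error.

Next, the following two conditions hold outside an event of probability $Ce^{-c\sqrt N}$:

- All six anchors occur in the sample.
- The features with $w_j\in[1,2]\times[-1,1]^2$ satisfy $\sum_jw_jw_j^\top\succeq I$.

The second follows from Hoeffding's inequality applied to each entry, since the expected sum is $N$ times a fixed positive definite matrix. By (7) and Cauchy–Schwarz, the exceptional event also contributes at most $CN^{-2}$.

Suppose now that both conditions hold and that at most one feature is bent. The features in the box equal $w_j\cdot x$ on the support. Some combination of them, with coefficient norm at most $1/\beta$, equals the target exactly. The minimum of (2) is therefore at most $N^{-74}\beta^{-2}=N^{-2}$. In particular, $|F-z|\le1/N$ at every anchor.

With at most one bent feature, $F(\cdot,z)-z$ is convex or concave for each $z$. It is bounded by $1/N$ at both endpoints of the range of $u$ and at a fixed interior point. It is thus bounded by $C/N$ throughout that range. Altogether, $\mathcal E^*_{\rm RF}(N,N)\le CN^{-2}$.

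### C.3 Wide models fail

With probability at least $1-C/N$, the distinct sampled values of $u$ are at least $N^{-3}$ apart, and each occurs with only one value of $z$. Condition on such a sample, and list the distinct pairs as $(u_i,z_i)$.

For a coefficient vector $v$ and a standard Gaussian $\xi\in\mathbb R^3$, consider

$$
T(\xi)=\sum_iv_i\,(\xi_1+\alpha u_i\xi_2)_+ .
$$

Fix $\xi_2\in[1,2]$. As a function of $\xi_1$, this is piecewise linear. Its slope jumps by $v_i$ at points of $[-4\alpha,4\alpha]$ that are at least $h=\alpha N^{-3}=N^{-23}$ apart.

On the interval of length $h$ centered at the $i$th kink, its squared $L^2$ distance from the affine functions is a positive constant times $v_i^2h^3$. These intervals have disjoint interiors, and the Gaussian density is bounded below on them. Hence

$$
\mathbb E\,T^2\ge cN^{-69}|v|^2 .
$$

Restoring the terms $\beta z_i\xi_3$ inside the ReLUs changes $\|T\|_{L^2}$ by at most $\beta\sqrt N|v|=N^{-71/2}|v|$, which is of lower order. So the limiting kernel matrix of the points $(1,\alpha u_i,\beta z_i)$ has smallest eigenvalue at least $cN^{-69}$.

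By the law of large numbers, with probability tending to one as $k\to\infty$, the empirical kernel matrix obeys a bound of the same form, and $\frac1k\sum_jw_{j3}^2\le2$. On this event, some interpolant of the sample has $k|a|^2\le CN^{70}$.

For every $\delta>0$, the minimizer of (2) has norm no larger than that of any interpolant. Therefore, simultaneously for all $\delta$ and $u$,

$$
|F(u,1)-F(u,-1)|\le2\beta\sum_j|a_j||w_{j3}|\le2\beta\sqrt{2k|a|^2}\le\frac CN .
$$

It follows that

$$
\tfrac12\big(F(u,1)-1\big)^2+\tfrac12\big(F(u,-1)+1\big)^2\ge(1-C/N)^2 .
$$

With probability $1-N^{-1/2}$, a test point comes from the uniform component, on which $u$ and $z$ are independent. Since $\mathbb Er^2=\mathbb Ey^2$, we conclude that

$$
\mathcal E^*_{\rm RF}(N,k)\ge(1-CN^{-1/2})\,\mathbb Ey^2
$$

for all sufficiently large $k$. ∎
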